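# Tree-compositions from a single root

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank and Király proved that a crossing family separating the two parts of a finite set includes a tree-composition, and that tree-compositions are exactly the minimal cross-free separating families. We derive both statements from one short induction, which builds the tree directly from a root. The proof needs neither uncrossing nor the tree-representation of cross-free families.

## 1 Introduction

Frank [2] introduced tree-compositions to describe the obstacles to the existence of feasible submodular flows. Frank and Király [4] made this description algorithmic by a structural theorem on crossing families, stated below as Theorem 2.1. The aim of this note is to give a simpler proof of their theorem.

There are two proofs in [4]. Both first construct a separating subfamily and show that it is cross-free. The first proof then passes to a minimal subfamily and recovers a tree from its atoms through a series of claims. The second represents the subfamily by a tree, using a lemma of Edmonds and Giles [1], and deletes partitions, co-partitions and subpartitions until the tree has two levels and no empty node. The second proof is the simplest earlier one known to us. (Tree-compositions are also treated in [3] and [5], whose texts were not available to us for comparison.)

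Here the tree is built in its final form, so there is no intermediate family to prove cross-free, to represent or to prune. The hard direction of the characterization then follows at once. We borrow the minimal separating sets, the components of their hypergraph and the way their minimality is used from [4, Lemma 2.2]. The symmetry under complementation also appears in [4]. The new step is Claim 2.3: after complementation, each component is a smaller instance of the same rooted problem.

### 1.1 Definitions

Throughout, the finite ground set $V$ is the union of two disjoint non-empty sets $S$ and $T$. Subsets $X$ and $Y$ of $V$ **cross** if none of $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ is empty. A family $\mathcal F$ is **cross-free** if no two of its members cross. It is a **crossing family** if it contains the intersection and the union of any two members that cross. Two intersecting sets whose union is not $V$ either cross or are nested, so a crossing family satisfies

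$$X,Y\in\mathcal F,\quad X\cap Y\ne\emptyset,\quad X\cup Y\ne V\quad\Longrightarrow\quad X\cap Y,\ X\cup Y\in\mathcal F. \tag{1}$$

A **$u\overline v$-set** is a subset of $V-v$ containing $u$. By (1), a crossing family that contains a $u\overline v$-set contains a unique smallest and a unique largest one. A family is **$\overline S$-$T$-separating** if it contains a $t\overline s$-set for all $s\in S$ and $t\in T$. It is **minimal** if none of its proper subfamilies has this property.

An **$S$-$T$-tree on** a non-empty set $W\subseteq V$ is an oriented tree whose nodes are the (non-empty) classes of a partition of $W$, such that each node is a subset of $S$ or of $T$, and each edge goes from a subset of $S$ to a subset of $T$. For an edge $e$ of an $S$-$T$-tree on $V$, let $V_e$ be the union of the nodes on the head side of $e$. The family of these sets $V_e$ is an **$S$-$T$-tree-composition**. This is the definition of [4], with each node identified with its preimage under the surjection used there.

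Suppose that one node of an $S$-$T$-tree on $W$ is designated as the **root**. Let $B_e$ be the union of the nodes that the edge $e$ separates from the root. The **label** of $e$ is $B_e$ if $e$ points away from the root, and $V-B_e$ otherwise. Complements are always taken in $V$. When $W=V$, the label of $e$ is just $V_e$.

Finally, put $\mathcal F^c:=\{V-X: X\in\mathcal F\}$. If $\mathcal F$ is an $\overline S$-$T$-separating crossing family, then $\mathcal F^c$ is a $\overline T$-$S$-separating crossing family. Reversing all edges of a rooted $T$-$S$-tree gives a rooted $S$-$T$-tree and complements every label.

## 2 The main result

**Theorem 2.1** (Frank and Király [4]). *Every $\overline S$-$T$-separating crossing family on $V$ includes an $S$-$T$-tree-composition. Furthermore, the $S$-$T$-tree-compositions are exactly the minimal cross-free $\overline S$-$T$-separating families.*

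**Proof:** The first statement is the case $W=V$ of the following lemma, with any $r\in S$. In that case the hypothesis on $W$ and $r$ holds because the family is separating.

**Lemma 2.2.** *Let $\mathcal F$ be an $\overline S$-$T$-separating crossing family on $V$, let $W\subseteq V$ and let $r\in W\cap S$. Suppose that each element of $W\cap T$ lies in a member of $\mathcal F$ included in $W-r$. Then there is a rooted $S$-$T$-tree on $W$ whose root contains $r$ and whose labels belong to $\mathcal F$.*

**Proof:** We use induction on $|W|$, for all triples $(S,T,\mathcal F)$ simultaneously. If $W\subseteq S$, take the tree whose only node is $W$.

Otherwise, for each $t\in W\cap T$ let $M_t$ be the smallest $t\overline r$-set in $\mathcal F$. By hypothesis, $M_t\subseteq W-r$. Starting from the sets $M_t$, replace two intersecting sets by their union as long as possible. All these sets avoid $r$, so by (1) we end with disjoint members $X_1,\dots,X_k$ of $\mathcal F$. The remainder $R:=W-(X_1\cup\dots\cup X_k)$ satisfies $r\in R\subseteq S$.

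**Claim 2.3.** *Each $X_i$ has an element $q\in T$ such that every $s\in X_i\cap S$ lies in a member of $\mathcal F^c$ included in $X_i-q$.*

**Proof:** Let $M_q$ have maximum size among the sets $M_t$ that make up $X_i$. Given $s\in X_i\cap S$, choose one of these sets $M_t$ that contains $s$, taking $t=q$ if $s\in M_q$. If $t\ne q$, then $q\notin M_t$, since otherwise $M_q\subseteq M_t-s$, contrary to the choice of $q$. Thus in either case $M_t-t\subseteq X_i-q$.

Let $Y$ be a $t\overline s$-set in $\mathcal F$. The $t\overline r$-set $M_t\cap Y$ misses $s$, so it is smaller than $M_t$ and cannot belong to $\mathcal F$. By (1), this forces $M_t\cup Y=V$. Hence

$$s\in V-Y\subseteq M_t-t\subseteq X_i-q. \qquad\square$$

By the claim, and since $|X_i|<|W|$, the induction hypothesis applies to the triple $(T,S,\mathcal F^c)$, with $X_i$ and $q$ in place of $W$ and $r$. Reversing the edges of the resulting tree gives an $S$-$T$-tree on $X_i$ with labels in $\mathcal F$. Its root $R_i$ contains $q$, so $R_i\subseteq T$.

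Join these $k$ trees to a new root $R$ by the edges $R\to R_i$. The result is an $S$-$T$-tree on $W$. The old edges keep their labels, and the new edges have the labels $X_1,\dots,X_k\in\mathcal F$. This proves the lemma. $\square$

For the second statement of the theorem, we first check the easy direction.

**Claim 2.4.** *Every $S$-$T$-tree-composition is cross-free, $\overline S$-$T$-separating and minimal.*

**Proof:** For distinct edges $e$ and $f$ of the tree, the side of $e$ not containing $f$ is disjoint from one side of $f$. So $V_e$ and $V_f$ do not cross.

For $s\in S$ and $t\in T$, let $e$ be the first edge on the path from the node of $s$ to the node of $t$. No edge enters the node of $s$, so $V_e$ is a $t\overline s$-set.

Finally, given an edge $e$, pick $s$ in its tail and $t$ in its head. No other edge separates these two nodes, so $V_e$ is the only $t\overline s$-set in the family and cannot be omitted. $\square$

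Conversely, let $\mathcal T$ be a minimal cross-free $\overline S$-$T$-separating family. Having no crossing pairs, it is a crossing family, so by the first statement it includes an $S$-$T$-tree-composition. This subfamily is separating by Claim 2.4, and therefore equals $\mathcal T$ by minimality. The proof of the theorem is complete. $\square$

## 3 Computing a tree-composition

The proof of Lemma 2.2 is a recursive algorithm. Although the element $r$ changes from call to call, the minimal sets never have to be recomputed.

**Theorem 3.1.** *Let $n=|V|$. Suppose that an $\overline S$-$T$-separating crossing family $\mathcal F$ is given by an oracle which, for distinct $u,v\in V$, returns the smallest and the largest $u\overline v$-set in $\mathcal F$ whenever they exist. Then an $S$-$T$-tree-composition included in $\mathcal F$ can be found, together with its tree, using at most $n-1$ oracle calls and $O(n^3)$ further steps.*

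**Proof:** Start the recursion with $W=V$ and some $r_0\in S$. For $v\ne r_0$, let $N_v$ be the smallest $v\overline{r_0}$-set in $\mathcal F$ if $v\in T$, and in $\mathcal F^c$ if $v\in S$, provided that it exists. In the latter case $N_v$ is the complement of the largest $r_0\overline v$-set in $\mathcal F$. So each $N_v$ costs one oracle call.

We show that every set $M_v$ used in the recursion equals $N_v$. In the first call this is the definition. In a later call, with parameters $W$ and $r$, we have $M_v\subseteq W\subseteq V-r_0$. Hence $N_v$ exists and $N_v\subseteq M_v$. Then $N_v$ avoids $r$, so $M_v\subseteq N_v$ as well.

Each recursive call creates one node of the tree, so there are at most $n$ of them. Given the sets $M_v$, a call finds the sets $X_i$ and their elements $q$ in $O(n^2)$ steps, by computing the components of a hypergraph with at most $n$ points and at most $n$ hyperedges. $\square$

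For comparison, the construction in [4] uses only smallest sets, one for each of the $|S||T|$ pairs in $S\times T$.

## References

[1] J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1:185–204, 1977.

[2] A. Frank. Orientations of graphs and submodular flows. *Congressus Numerantium*, 113:111–142, 1996.

[3] A. Frank. *Connections in Combinatorial Optimization*. Oxford University Press, 2011.

[4] A. Frank and Cs. Király. Tree-compositions and submodular flows. Technical Report TR-2010-12, Egerváry Research Group, Budapest, 2010.

[5] A. Frank and Cs. Király. Tree-compositions and orientations. *Operations Research Letters*, 41:336–342, 2013.
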